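# Crowdsourcing with Bounded Workloads: Local Inference Attains the Bayes Risk on Every Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dawid–Skene model is the standard model for recovering true labels from the answers of a crowd. When each worker answers only a few items, individual abilities cannot be estimated. In this regime, an efficient method has been proved exactly optimal only for binary symmetric workers, a random regular assignment, and a known distribution of abilities. We remove all three restrictions. Suppose that there are $K$ classes, the average worker favors the correct class by a margin $\gamma$, each of $n$ items receives $\ell$ answers, and each worker gives at most $r$. If $\gamma^2\ell\ge 32\log(K\ell r)$, an algorithm that knows neither the class proportions nor the worker population attains the Bayes risk up to $o(1)$, on every assignment, in time $n^{1+o(1)}$. For random assignments and error probabilities bounded away from zero, the required $\ell$ does not depend on $r$. We also find the exact error exponent for each workload, and show that the order $\gamma^{-2}$ is necessary for local methods up to logarithmic factors.

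## 1 Introduction

Many labeled data sets are built by showing each item to several unreliable workers and combining their answers. Most theory for this task uses the model of Dawid and Skene (1979), in which each worker has an unknown confusion matrix.

Let the labels $X_1,\dots,X_n\in[K]$, $K\ge2$, be independent with law $\pi$. Worker $j\in[m]$ is assigned a set $I_j$ of items, and $r_j=|I_j|$ is the worker's *workload*. Write $J_i$ for the set of workers assigned to item $i$. The assignment is known, and it is arbitrary subject to
$$1\le r_j\le r,\qquad \ell\le |J_i|\le L .$$
The confusion matrices $\theta_j$ are drawn independently from a distribution $F$ on $K\times K$ stochastic matrices, called the *population*. Given the labels and these matrices, the answers $Y_{ij}$ are independent with laws $\theta_j(X_i,\cdot)$. The risk of an estimator is
$$R(\hat X)=\frac1n\sum_{i=1}^n\mathbb P(\hat X_i\ne X_i).$$
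The *Bayes risk* $R^*$ is the smallest risk available to someone who knows $\omega=(\pi,F)$ and has unlimited computing time.

When workloads grow, each confusion matrix can be estimated accurately. Gao and Zhou (2013), Li and Yu (2014) and Zhang et al. (2016) analyze EM and weighted voting on this basis, and Gao, Lu and Zhou (2016) obtain the exact error exponent. With bounded workloads, no individual matrix can be estimated consistently, and these arguments do not give optimality.

For bounded workloads, Karger, Oh and Shah (2013, 2014) use random regular assignments and determine the necessary budget up to constant factors. Liu, Peng and Ihler (2012) propose belief propagation (BP). The closest work to ours is Ok et al. (2018), who prove that BP attains $R^*$ asymptotically. To our knowledge, theirs is the strongest optimality theorem in this regime. It requires two classes with symmetric errors (the *one-coin* model), a random regular assignment, knowledge of $F$, and $\ell$ above a constant that depends on $r$ and $F$. Schmidt and Zdeborová (2020) find regions where message passing is suboptimal in a dense limit, with numerical evidence for sparse instances. These works leave open whether the Bayes risk can be attained efficiently for general confusion matrices, for an unknown population, or for an assignment that the analyst did not choose.

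We answer the three questions together.

1. If the average worker has margin $\gamma$ and $\gamma^2\ell\ge32\log(KLr)$, one algorithm attains $R^*+o(1)$ in almost linear time, on every assignment, without knowing $\omega$ (Theorem 3).
2. On random assignments, with probabilities bounded away from zero, the condition can be made independent of $r$ (Theorem 5). This improves the known guarantee for BP even in the one-coin model.
3. We give the exact error exponent for every workload (Theorem 6).
4. When $\ell$ is below $\gamma^{-2}$ by a logarithmic factor, every local method can be close to random guessing while $R^*$ is close to zero (Theorem 7).

The optimality proofs of Ok et al. (2018) and Mossel, Neeman and Sly (2016) show that a recursion on a tree contracts. El Alaoui and Montanari (2021) prove optimality of local estimators on amenable graphs. A general assignment is neither a tree nor amenable. We instead compare two independent posterior samples. Each has the same joint law with the data as the truth (Nishimori, 2001), so each is close to the plurality vote. Their disagreements therefore do not percolate, and the exchange argument of van den Berg (1993) shows that distant answers are almost useless. We handle dependence between errors by passing to nonadjacent items, as in Beck (1991). For large workloads we adapt the two-replica bond representation of Chayes, Machta and Redner (1998).

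## 2 Local Posterior with a Fitted Population

Put $\Delta=Lr$. We write $\|\cdot\|$ for the total variation norm, which is half the $\ell_1$ norm. In statements about the algorithm, $K,L,r$ are fixed and $n$ is large in terms of them. The constant $C$ depends only on $K,L,r$ and may change between appearances.

### 2.1 Local Posterior

After the confusion matrix is integrated out, a worker answers $s$ items through the kernel
$$W_s(y\mid x)=\int\prod_{u=1}^s\theta(x_u,y_u)\,dF(\theta),\qquad x,y\in[K]^s .$$
Writing $Y_j$ for all answers of worker $j$, we have
$$\mathbb P(X=x,Y=y)=\prod_i\pi(x_i)\prod_jW_{r_j}(y_j\mid x_{I_j}).\tag{1}$$
Let $Q_s(\omega)$ be the distribution $\pi^{\otimes s}(x)W_s(y\mid x)$. For $u\le s$, both $Q_u(\omega)$ and $\pi^{\otimes u}$ are marginals of it.

Let $G$ be the graph in which two items are adjacent if they share a worker. Fix an item $i$ and a radius $t\ge1$. Let $B$ be the set of items within distance $t$ of $i$, and $\partial B$ the set at distance exactly $t$. Let $J$ be the set of workers who answer some item of $B\setminus\partial B$. These workers answer only items of $B$. The sizes of $B$ and $J$, and the number of answers in $Y_J$, are all at most $\Delta^t$. The local and full posteriors are
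$$\mu_{i,t}=\mathbb P(X_i\in\cdot\mid Y_J),\qquad \nu_i=\mathbb P(X_i\in\cdot\mid Y).$$
The Bayes estimator maximizes $\nu_i$. The local posterior is a sum over at most $K^{\Delta^t}$ labelings. We say that the neighborhood *is a tree* if the bipartite graph of answers between $B$ and $J$ is a tree. In that case, $t$ iterations of BP compute $\mu_{i,t}$.

### 2.2 Thresholded Votes

Let $V_i$ be the most frequent answer to item $i$, with ties broken by a fixed rule. Let $V_i^{-j}$ be the same vote without worker $j$. We use these votes to grade the workers.

Let $s$ be the largest integer such that at least $\sqrt n$ workers have workload at least $s$. For each of these workers, let $I_j^s$ be the first $s$ items of $I_j$, and record
$$Z_j=\big((V_i^{-j})_{i\in I_j^s},\ (Y_{ij})_{i\in I_j^s}\big).$$
Let $\hat T$ be the empirical distribution of the records, and put $T(\omega)=\mathbb E_\omega\hat T$.

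If all votes were correct, $T(\omega)$ would equal $Q_s(\omega)$. For fixed $\ell$, a constant fraction of the votes is typically wrong, so $\hat T$ has a bias that does not vanish. We remove it by matching $\hat T$ to its expectation, as in indirect inference (Gouriéroux, Monfort and Renault, 1993).

Say that $F$ has *margin* $g$ if its mean $M=\int\theta\,dF$ satisfies $M(a,a)\ge M(a,b)+g$ for all $a\ne b$. Put $N=\lceil\exp((\log n)^{2/3})\rceil$. Let $\Omega$ be the set of pairs $(\pi',F')$ such that $F'$ has margin $\gamma/2$ and at most $K^{2r}+1$ atoms, and all class probabilities, atom masses and matrix entries are multiples of $1/N$.

> **Algorithm 1: Fitted local posterior**
>
> **Input:** the assignment, the answers, and $\gamma$.
>
> 1. Compute the votes and $\hat T$.
> 2. Choose $\hat\omega\in\Omega$ to minimize $\|T(\hat\omega)-\hat T\|$.
> 3. Let $t$ be the largest integer with $\Delta^t\le\sqrt{\log n}$.
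> 4. For each $i$, choose $\hat X_i$ to maximize $a\mapsto\mathbb P_{\hat\omega}(X_i=a,\,Y_J=y_J)$ at the observed $y_J$.
>
> **Output:** the labels $\hat X$.

The set $\Omega$ has at most $N^C$ elements, and each $T(\omega')$ takes $O(n)$ arithmetic operations. Step 4 takes $K^{\sqrt{\log n}}\,\mathrm{polylog}(n)$ operations per item. The total time is $n^{1+o(1)}$.

## 3 Theoretical Results

**Assumption 3.1 (Margin).** The population $F$ has margin $\gamma\in(0,1]$.

This condition concerns only the average worker. The population may contain spammers, adversaries and perfect workers. Some condition of this kind is needed when $\omega$ is unknown, since otherwise the classes could be permuted.

### 3.1 Arbitrary Assignments

**Assumption 3.2 (Redundancy).** $\gamma^2\ell\ge32\log(KLr)$.

Workloads may therefore be exponentially large in $\ell$. The input $\gamma$ of Algorithm 1 can be set to the smallest value that this inequality allows, so the true margin need not be known.

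**Proposition 1 (Locality of the posterior).** *Under Assumptions 3.1 and 3.2, for every assignment, every item $i$ and every $t\ge1$,*
$$\mathbb E\|\nu_i-\mu_{i,t}\|\le\exp(-\gamma^2\ell t/16).$$

No girth, expansion or connectivity is assumed. The next result shows that the parameters needed for $\mu_{i,t}$ can be learned without any true labels.

**Proposition 2 (Parameter estimation).** *Under Assumptions 3.1 and 3.2, with probability at least $1-n^{-1/5}$,*
$$\|Q_s(\hat\omega)-Q_s(\omega)\|\le C/N .$$

**Theorem 3 (Labeling accuracy on every assignment).** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies*
$$R(\hat X)\le R^*+\frac{C}{\log n},$$
*uniformly over assignments and over $\omega$.*

If $\pi$ and $W_r$ are positive, then (1) bounds the posterior odds of each label, so $R^*$ stays bounded away from zero as $n$ grows. Theorem 3 then gives $R(\hat X)/R^*\to1$, which is stronger than equality of error exponents.

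### 3.2 Random Assignments

On trees, the workload can be removed from Assumption 3.2.

**Assumption 3.3 (Redundancy for trees).** All entries of $\pi$, and of every matrix in the support of $F$, are at least $\tau>0$. Moreover, $\gamma^2\ell\ge C_0\log(KL/\tau)$ for a sufficiently large absolute constant $C_0$.

**Proposition 4 (Locality on trees).** *Under Assumptions 3.1 and 3.3, if the neighborhood of radius $t$ of item $i$ is a tree, then for any workloads,*
$$\mathbb E\|\nu_i-\mu_{i,t}\|\le\exp(-\gamma^2\ell t/32).$$

A *random $(\ell,r)$-regular assignment* is uniform among those with all $|J_i|=\ell$ and all $r_j=r$. For such assignments, risks are also averaged over the assignment.

**Theorem 5 (Labeling accuracy for every workload).** *Under Assumptions 3.1 and 3.3 with $L=\ell$, for every fixed $r$, Algorithm 1 satisfies $R(\hat X)-R^*\to0$ on a random $(\ell,r)$-regular assignment.*

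We next describe $R^*$ for large $\ell$. For $a\in[K]$, define the distribution
$$P_a(x,y)=\pi^{\otimes(r-1)}(x)\,W_r(y\mid a,x),\qquad x\in[K]^{r-1},\ y\in[K]^r,$$
and put
$$\mathcal I_r=\min_{a\ne b}\ \max_{0\le\lambda\le1}\ \Big\{-\log\sum_{x,y}P_a(x,y)^{1-\lambda}P_b(x,y)^{\lambda}\Big\}.$$

**Theorem 6 (Error exponent).** *Fix $K,r,\omega$ such that Assumption 3.1 holds and $\pi$ and $W_r$ are positive. Consider an $(\ell,r)$-regular assignment and an item $i$ such that any two items within distance one of $i$ share at most one worker. As $\ell\to\infty$, uniformly over such assignments, the smallest error probability for $X_i$ is*
$$\exp\{-(1+o(1))\,\ell\,\mathcal I_r\}.$$
*This exponent is attained by one update of the thresholded votes,*
$$\tilde X_i=\arg\max_a\sum_{j\in J_i}\log W_r\big(Y_j\mid a,V_{I_j\setminus\{i\}}\big),\tag{2}$$
*where item $i$ is listed first for each worker.*

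For fixed $\ell$ and $r$, all but $o(n)$ items of a random regular assignment satisfy the overlap condition with high probability. In the one-coin model, the formula becomes
$$\mathcal I_r=-\log\mathbb E\big[2\sqrt{\hat p(1-\hat p)}\big],$$
where $\hat p$ is the posterior mean of a worker's accuracy after $r-1$ graded answers. At the level of the exponent, a worker's other items thus act as test questions with known answers.

For example, suppose that half of the workers are perfect and half guess. Then $\mathcal I_r$ is about $0.14$, $0.21$, $0.43$ and $0.63$ for $r=1,2,5,10$. An oracle that knows every worker's type has exponent $\log 2\approx0.69$.

Our last result shows that a lower bound on $\ell$ is needed. Call an estimator *local* if it labels each item from the answers $Y_J$ at some radius that does not depend on $n$. It may also use $\omega$ and the assignment.

**Theorem 7 (Failure of local inference).** *Let $K=2$ and let $\pi$ be uniform. Suppose that each worker is perfect with probability $\gamma$ and guesses uniformly otherwise, so that the margin is $\gamma$. If*
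$$r\ge\log_2\frac8\gamma,\qquad \frac{4r}{\gamma}\le\ell\le\frac1{11\gamma^2r},$$
*then on a random $(\ell,r)$-regular assignment, $R^*\le16/r+o(1)$, while every local estimator has risk at least $\frac12-\frac1{2\sqrt r}-o(1)$.*

Take $r=\lceil\log_2(8/\gamma)\rceil$ and let $\gamma$ be small. By Proposition 1, local inference approaches the Bayes risk once $\ell$ is a large multiple of $\gamma^{-2}\log(1/\gamma)$. By Theorem 7, it fails when $\ell$ is a small multiple of $\gamma^{-2}/\log(1/\gamma)$. The failure applies in particular to BP with any fixed number of iterations.

## 4 Discussion

Once the plurality vote is accurate enough that its errors do not percolate, the posterior is local and the relevant features of the population can be learned. The Bayes risk is then attainable on every assignment, although no individual worker can be assessed accurately.

The guarantees are asymptotic. The grid search and the enumeration in Algorithm 1 have large constants, and we do not know whether excess risk $n^{-c}$ is attainable in polynomial time on every assignment. Theorem 7 concerns local estimators only and does not prove computational hardness. It also remains open whether the factor $\log r$ can be removed for assignments with many short cycles.

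## Appendix A. Proofs of Results in Section 3.1

**Lemma 8 (Vote counts).** *Suppose that $k$ independent answers each equal $a$ with probability at least $g$ more than any other value. For $v\ge0$, the probability that the count of $a$ exceeds that of some $b\ne a$ by at most $v$ is at most $K\exp(gv-kg^2/2)$.*

*Proof.* For fixed $b$, the difference $S$ of the two counts is a sum of $k$ independent variables in $[-1,1]$, each with mean at least $g$. Hoeffding's lemma gives $\mathbb Ee^{-gS}\le e^{-kg^2/2}$. Apply Markov's inequality and sum over $b$. ∎

Given $X$, the answers of different workers are independent. Hence
$$\mathbb P(V_k\ne X_k\mid X)\le p:=Ke^{-\gamma^2\ell/2}.$$
Each of Assumptions 3.2 and 3.3 gives $4p\le1$.

Fix $i$ and $t$. Let $X'$ be a conditionally independent copy of $X_B$ given $Y_J$. Then $(X',Y_J)$ has the same law as $(X_B,Y_J)$. Put
$$D=\{k\in B:X_k\ne X'_k\}.$$

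**Lemma 9 (Exchange).** *Suppose that a measure-preserving involution, possibly on an enlarged probability space, fixes $Y_J$ and preserves an event $E$. Suppose that outside $E$ it fixes $X_{\partial B}$ and exchanges $X_i$ with $X_i'$. Then $\mathbb E\|\nu_i-\mu_{i,t}\|\le\mathbb P(E)$.*

*Proof.* Let $\bar\mu=\mathbb P(X_i\in\cdot\mid Y_J,X_{\partial B})$. Workers outside $J$ answer no item of $B\setminus\partial B$, so (1) gives $\bar\mu=\mathbb P(X_i\in\cdot\mid Y,X_{\partial B})$. Thus $\nu_i=\mathbb E[\bar\mu\mid Y]$.

The set $H=\{a:\bar\mu(a)>\mu_{i,t}(a)\}$ is a function of $(Y_J,X_{\partial B})$. Given these variables, $X_i$ has law $\bar\mu$ and $X_i'$ has law $\mu_{i,t}$. By convexity,
$$\mathbb E\|\nu_i-\mu_{i,t}\|\le\mathbb E\|\bar\mu-\mu_{i,t}\|=\mathbb P(X_i\in H)-\mathbb P(X_i'\in H).$$
The involution shows that $\mathbb P(X_i\in H,E^c)=\mathbb P(X'_i\in H,E^c)$. The difference is therefore at most $\mathbb P(E)$. ∎

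**Lemma 10 (Disagreement along a path).** *If $4p\le1$ and $i=i_0,i_1,\dots,i_{t-1}$ is an induced path in $G$, then*
$$\mathbb P(i_0,\dots,i_{t-1}\in D)\le2(4p)^{t/4}.$$

*Proof.* These items lie in $B\setminus\partial B$, so their votes are functions of $Y_J$. The $u=\lceil t/2\rceil$ items of even index share no workers. Given $X$, their votes are therefore wrong independently. The probability that at least $u/2$ of these votes differ from $X$ is at most $2^up^{u/2}\le(4p)^{t/4}$. The same bound holds for $X'$.

At every item of $D$, the vote differs from $X$ or from $X'$. So if the path lies in $D$, one of these two events occurs. ∎

**Proof of Proposition 1.** Let $\mathcal C$ be the component of $i$ in the subgraph of $G$ induced by $D$, with $\mathcal C=\emptyset$ if $i\notin D$. Exchange $X$ and $X'$ on $\mathcal C$. This leaves $D$ unchanged, so it is an involution.

For each $j\in J$, the set $I_j\cap D$ is a clique, so it lies inside $\mathcal C$ or is disjoint from it. The vectors $X_{I_j}$ and $X'_{I_j}$ are therefore either exchanged or unchanged. Given $Y_J$, the probability of a pair $(x,x')$ is proportional to
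$$\prod_{k\in B}\pi(x_k)\pi(x_k')\prod_{j\in J}W_{r_j}(Y_j\mid x_{I_j})\,W_{r_j}(Y_j\mid x'_{I_j}),$$
which the exchange preserves. Lemma 9 applies with $E=\{\mathcal C\cap\partial B\ne\emptyset\}$.

On $E$, a shortest path within $D$ from $i$ to $\partial B$ is induced and has at least $t+1$ vertices. There are at most $\Delta^{t-1}$ choices for its first $t$ vertices. Lemma 10 gives
$$\mathbb P(E)\le2\Delta^{t-1}(4p)^{t/4}\le\big(4K\Delta^4e^{-\gamma^2\ell/2}\big)^{t/4}.$$
Assumption 3.2 implies $4K\Delta^4\le(K\Delta)^4\le e^{\gamma^2\ell/8}$, and the claim follows. ∎

We turn to the fitted model. Consider two models $\omega,\omega'$, and put $\delta_u=\|Q_u(\omega)-Q_u(\omega')\|$. For $u\le s$, marginalization and the triangle inequality give
$$\|\pi^{\otimes u}-\pi'^{\otimes u}\|\le\delta_s,\qquad
\sum_x\pi^{\otimes u}(x)\,\|W_u(\cdot\mid x)-W'_u(\cdot\mid x)\|\le2\delta_s .\tag{3}$$

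**Lemma 11 (Bias of thresholded votes).** *Suppose that both populations have margin $\gamma/2$. For any $s\ge1$ and any worker $j$ with $r_j\ge s$, let $T_j(\omega)$ be the law of $Z_j$. Then*
$$\big\|T_j(\omega)-Q_s(\omega)-T_j(\omega')+Q_s(\omega')\big\|\le\kappa_s\delta_s,\qquad \kappa_s=18Ks^2Le^{-\gamma^2\ell/8}.$$

*Proof.* Only the items of $I=I_j^s$ and the answers to them matter. At most $sL$ workers give these answers, each through a kernel $W_u$ with $u\le s$. Fix a set $H$ of records and put
$$h=\mathbf 1\{Z_j\in H\}-\mathbf 1\{(X_I,(Y_{ij})_{i\in I})\in H\}.$$
It suffices to bound $|\mathbb E_\omega h-\mathbb E_{\omega'}h|$. Note that $|h|\le1$, and that $h=0$ when all votes in $Z_j$ are correct.

Keep $\pi$ fixed, condition on $X_I=x$, and replace the kernels of the workers one at a time. Consider the step for worker $k$, where $k=j$ is allowed. Call the remaining answers *safe* if, on every item of $I$, the true label leads every other label by at least two among workers other than $j$ and $k$. If they are safe, then $h=0$ whatever worker $k$ answers. By Lemma 8, in every intermediate model they are unsafe with probability at most
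$$sK\exp\{\gamma/2-(\ell-2)\gamma^2/8\}\le q:=3sKe^{-\gamma^2\ell/8}.$$

Given $x$, worker $k$ is independent of the others. The step therefore changes $\mathbb E[h\mid X_I=x]$ by at most $2q$ times the total variation distance between that worker's two kernels at $x$. Averaging over $x$ and using (3), all steps together change $\mathbb Eh$ by at most $4sLq\delta_s$.

Finally, replace $\pi$ by $\pi'$. Since $|\mathbb E[h\mid X_I=x]|\le q$, this costs at most $2q\delta_s$. The total is at most $6sLq\delta_s=\kappa_s\delta_s$. ∎

Averaging over workers gives the same bound with $T$ in place of $T_j$.

**Lemma 12 (Fit).** *Under Assumption 3.1, if $\gamma^2\ell\ge1$, then $\|T(\hat\omega)-T(\omega)\|\le C/N$ with probability at least $1-n^{-1/5}$.*

*Proof.* The kernel $W_r$ lies in the convex hull of the compact set $\{\theta^{\otimes r}\}\subset\mathbb R^{K^{2r}}$. By Carathéodory's theorem, some population with at most $K^{2r}+1$ atoms has the same $W_r$, and hence the same $W_1,\dots,W_r$. Round this population and $\pi$ to the grid. This gives $\omega_0$ with $\|Q_s(\omega_0)-Q_s(\omega)\|\le C/N$ and margin $\gamma-C/N$. Since $\gamma\ge L^{-1/2}$, we have $\omega_0\in\Omega$ for large $n$. By Lemma 11, $\|T(\omega_0)-T(\omega)\|\le C/N$.

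Two records are independent unless an item of one equals or is adjacent to an item of the other. Each record is thus independent of all but at most $r\Delta L=\Delta^2$ records. There are at least $\sqrt n$ records, so each coordinate of $\hat T$ has variance at most $\Delta^2/\sqrt n$. Hence $\mathbb E\|\hat T-T(\omega)\|\le Cn^{-1/4}$.

By Markov's inequality, $\|\hat T-T(\omega)\|\le1/N$ except with probability $CNn^{-1/4}\le n^{-1/5}$. On this event, the choice of $\hat\omega$ gives
$$\|T(\hat\omega)-T(\omega)\|\le2\|\hat T-T(\omega)\|+\|T(\omega_0)-T(\omega)\|\le C/N.\qquad ∎$$

**Proof of Proposition 2.** Assumption 3.2 gives $\Delta\ge\ell>22$ and
$$\kappa_s\le18K\Delta^2(K\Delta)^{-4}\le\tfrac12 .$$
Lemma 11 then yields $\|Q_s(\hat\omega)-Q_s(\omega)\|\le2\|T(\hat\omega)-T(\omega)\|$. Apply Lemma 12. ∎

The next lemma accounts for using the same answers both to fit the model and to label the items.

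**Lemma 13 (Plug-in rule).** *If the conclusion of Proposition 2 holds, then with $t$ as in Algorithm 1,*
$$R(\hat X)-R^*\le\frac2n\sum_i\mathbb E\|\nu_i-\mu_{i,t}\|+\frac C{\log n}.$$

*Proof.* Fewer than $\sqrt n$ workers have workload above $s$. The set $J$ contains such a worker for at most $\sqrt n\,r\Delta^{t-1}\le\sqrt{n\log n}$ items, and these items contribute $O(1/\log n)$ to the risk.

Fix any other item, and work on the event of Proposition 2. By (3), the laws of $(X_B,Y_J)$ under $\omega$ and $\hat\omega$ differ in total variation by at most
$$(|B|+2|J|)\,C/N\le\varepsilon:=C\sqrt{\log n}/N .$$
Write $P(y)=\mathbb P_\omega(Y_J=y)$. Step 4 of the algorithm then gives the pointwise bound
$$\mu_{i,t}(\hat X_i)\ge\max_a\mu_{i,t}(a)-2\varepsilon/P(Y_J).$$
The mean of $1/P(Y_J)$ is the number of possible values of $Y_J$, which is at most $K^{\sqrt{\log n}}$. Since $\hat X_i$ is a function of $Y$, its excess error probability equals
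$$\mathbb E\big[\max_a\nu_i(a)-\nu_i(\hat X_i)\big]\le2\,\mathbb E\|\nu_i-\mu_{i,t}\|+2\varepsilon K^{\sqrt{\log n}}+n^{-1/5}.$$
By the choice of $N$, the last two terms are $O(1/\log n)$. ∎

**Proof of Theorem 3.** Proposition 1, Assumption 3.2 and the inequality $\Delta^{t+1}>\sqrt{\log n}$ give
$$\mathbb E\|\nu_i-\mu_{i,t}\|\le\Delta^{-2t}\le\Delta^2/\log n .$$
Combine this with Proposition 2 and Lemma 13. ∎

## Appendix B. Proofs of Results in Section 3.2

We use the configuration model (see Wormald, 1999). For fixed $\ell,r$, a uniform matching of item and worker half-edges is simple with probability bounded away from zero. Conditioned on being simple, it is a random regular assignment. Exploring $v=o(n)$ edges closes a cycle with probability $O(v^2/n)$.

For an item $k$ and a worker $j\in J_k$, let $A_k(a,b)=\mathbb P(V_k^{-j}=b\mid X_k=a)$. Under Assumption 3.3, Lemma 8 gives $A_k(a,a)\ge3/4$ for every population with margin $\gamma/2$. By the Neumann series,
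$$A_k^{-1}\text{ exists and has absolute row sums at most }2.\tag{4}$$

**Proof of Proposition 4.** Let $(X',\theta')$ be a conditionally independent copy of $(X_B,\theta_J)$ given $Y_J$. In this proof, $c_1,c_2,c_3$ are absolute constants.

*Step 1: An exchange.* For each answer $e=(k,j)$ with $j\in J$, put
$$a_e=\theta_j(X_k,Y_e)\,\theta'_j(X'_k,Y_e),\qquad b_e=\theta_j(X'_k,Y_e)\,\theta_j'(X_k,Y_e).$$
Given the two copies and $Y_J$, declare each $e$ *open* independently with probability $(1-b_e/a_e)_+$. Given $Y_J$, the joint density of the two copies and the open set $O$, relative to the product of the priors, is proportional to
$$\prod_{e\in O}(a_e-b_e)_+\prod_{e\notin O}\min(a_e,b_e).$$

Exchanging the copies at both ends of $e$ fixes $a_e$ and $b_e$. Exchanging them at exactly one end swaps $a_e$ and $b_e$. So exchanging the copies on the open component of $i$, with $O$ held fixed, is a measure-preserving involution. Lemma 9 applies, with $E$ the event that this component meets $\partial B$.

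Let $d_j$ be the largest absolute entry of $\theta_j-\theta'_j$. An answer $(k,j)$ is never open if $k\notin D$. In all cases, it is open with conditional probability at most $2d_j/\tau$. Summing over paths $i=i_0,j_1,i_1,\dots,j_{t-1},i_{t-1}$ of the tree,
$$\mathbb P(E)\le\sum_{\text{paths}}\mathbb E\Big[\mathbf 1\{i_0,\dots,i_{t-1}\in D\}\prod_{u=1}^{t-1}\frac{4d_{j_u}^2}{\tau^2}\Big].\tag{5}$$

*Step 2: Workers on a path.* Fix a path and a worker $j$ on it. If $r_j\ge3$, define
$$\hat\theta_j(a,b)=\frac1{(r_j-2)\,\pi(a)}\sum_k A_k^{-1}(V_k^{-j},a)\,\mathbf 1\{Y_{kj}=b\},$$
where $k$ ranges over the items of $I_j$ off the path. If $r_j=2$, put $\hat\theta_j=0$. These items lie in $B\setminus\partial B$, so $\hat\theta_j$ is a function of $Y_J$.

Because the neighborhood is a tree, the summands are independent given $\theta_j$. They have mean $\pi(a)\theta_j(a,b)$, and by (4) they have absolute value at most 2. Let $\xi_j$ and $\xi_j'$ be $\sqrt{r_j}$ times the largest absolute entries of $\hat\theta_j-\theta_j$ and $\hat\theta_j-\theta'_j$. Hoeffding's inequality gives
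$$\mathbb E(1+\xi_j)^8\le c_1K^2\tau^{-8}.$$

For different workers on the path, the $\xi_j$ depend on disjoint sets of items and workers, so they are independent. The vector $(\xi_j')$ has the same law as $(\xi_j)$. Also $\sqrt{r_j}\,d_j\le(1+\xi_j)(1+\xi'_j)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\prod_{u=1}^{t-1}(r_{j_u}d_{j_u}^2)^2\le\mathbb E\prod_{u=1}^{t-1}(1+\xi_{j_u})^8\le(c_1K^2\tau^{-8})^{t-1}.$$

*Step 3: Summation.* The items of each path form an induced path in $G$. By Cauchy–Schwarz and Lemma 10, its term in (5) is at most
$$\sqrt2\,(4p)^{t/8}\prod_{u=1}^{t-1}\frac{c_2K\tau^{-6}}{r_{j_u}}.$$
Each step of a path has at most $L$ choices of a worker $j$, and then fewer than $r_j$ choices of an item. The workloads cancel, leaving
$$\mathbb P(E)\le\big(c_3K^2L\tau^{-6}e^{-\gamma^2\ell/16}\big)^t .$$
For large $C_0$, this is at most $e^{-\gamma^2\ell t/32}$. ∎

**Proof of Theorem 5.** Here $s=r$. Call a worker *typical* if no other worker answers two of the same worker's items. With probability $1-o(1)$, all but an $n^{-1/2}$ fraction of workers are typical, and all but an $n^{-1/2}$ fraction of the neighborhoods used in Algorithm 1 are trees. Fix such an assignment.

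Let $\omega'\in\Omega$, and put $\eta=\|T(\omega)-T(\omega')\|$. Restricting each record to its first item does not increase this distance. Assumption 3.3 gives $\kappa_1\le1/2$, so Lemma 11 with $s=1$ gives $\delta_1\le2\eta$.

All the matrices $A_k$ equal one matrix $A$ under $\omega$, and one matrix $A'$ under $\omega'$. For a typical worker, $T_j(\omega)=Q_r(\omega)A^{\otimes r}$, where $A^{\otimes r}$ acts on the label coordinates. The same identity holds under $\omega'$. Coupling the answers of the other workers and using (3) with $s=1$, we get
$$\|Q_r(\omega)(A^{\otimes r}-A'^{\otimes r})\|\le2r\ell\delta_1.$$
Hence
$$\|(Q_r(\omega)-Q_r(\omega'))A'^{\otimes r}\|\le\eta+2n^{-1/2}+4r\ell\eta.$$
By (4), $\delta_r$ is at most $2^r$ times the right side.

Take $\omega'=\hat\omega$. Lemma 12 now gives the conclusion of Proposition 2. Since $t\to\infty$, Lemma 13 and Proposition 4 finish the proof. ∎

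**Proof of Theorem 6.** The margin and the positivity of $W_r$ give $0<\mathcal I_r<\infty$.

*Lower bound.* Reveal all labels except $X_i$. By (1), only the pairs $(X_{I_j\setminus\{i\}},Y_j)$ with $j\in J_i$ remain informative. The sets $I_j\setminus\{i\}$ are disjoint. So given $X_i=a$, these pairs are $\ell$ independent samples from $P_a$.

By Chernoff (1952), the Bayes error for testing $P_a$ against $P_b$ from $\ell$ samples, with fixed positive prior weights, has exponent equal to the inner maximum in the definition of $\mathcal I_r$. Choose the minimizing pair.

*Upper bound.* Put $w=\log(1/\min W_r)$ and $v=\lceil4\mathcal I_r/\gamma^2\rceil$. Among any $v$ neighbors of $i$, each has at least $\ell-v$ workers who answer none of the other $v-1$. If its vote is wrong, then among these workers the true label leads some other label by at most $v$. The latter events are independent given $X$. By Lemma 8, for large $\ell$,
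$$\mathbb P(\text{at least }v\text{ neighbors of }i\text{ have wrong votes})\le\big(\ell rKe^{2v-\gamma^2\ell/2}\big)^v\le e^{-\ell\mathcal I_r}.$$

Let $\Lambda_a$ be the sum in (2) with true labels in place of votes. Outside the event above, each sum in (2) is within $vw$ of $\Lambda_a$. If $X_i=a$, an error then requires $\Lambda_b-\Lambda_a\ge-2vw$ for some $b\ne a$. Markov's inequality for $e^{\lambda(\Lambda_b-\Lambda_a)}$, at the maximizing $\lambda$, bounds the probability of this by $Ke^{2vw}e^{-\ell\mathcal I_r}$. ∎

**Proof of Theorem 7.** The hypotheses imply $\gamma\le1/2$ and $m=n\ell/r\ge4n/\gamma$. Encode the labels and answers by $\pm1$.

*Local estimators.* All but $o(n)$ neighborhoods of a fixed radius are trees, in expectation. On such a tree we use a second-moment recursion in the style of Evans et al. (2000). Root the tree at $i$, and let $\beta_k$ be the posterior mean of $X_k$ given the answers below item $k$. We show by induction that $\mathbb E\beta_k^2\le1/r$. At the leaves, $\beta_k=0$.

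Consider a worker directly below item $k$. Let $y_0$ be this worker's answer to $k$. Let $y_1,\dots,y_{r-1}$ be the other answers, to items with posterior means $\beta_{(1)},\dots,\beta_{(r-1)}$, which are independent. Put $\Pi=\prod_{u=1}^{r-1}(1+y_u\beta_{(u)})$. Given $X_k=x$ and the answers below those items, the vector $y$ has probability
$$2^{-r}\{1-\gamma+\gamma(1+xy_0)\Pi\}.$$
The posterior mean of $X_k$ given this branch alone is therefore $\zeta=\gamma y_0\Pi/(1-\gamma+\gamma\Pi)$. It satisfies
$$\mathbb E\zeta^2=\mathbb E\sum_y2^{-r}\frac{\gamma^2\Pi^2}{1-\gamma+\gamma\Pi}\le2\gamma^2\prod_{u=1}^{r-1}\big(1+\mathbb E\beta_{(u)}^2\big)\le2e\gamma^2 .$$

If an observation of a uniform sign gives posterior mean $\beta$, then its mutual information with the sign lies between $\mathbb E\beta^2/2$ and $\mathbb E\beta^2$. Mutual information is subadditive over branches, since they are independent given $X_k$. Hence
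$$\mathbb E\beta_k^2\le4e\ell\gamma^2\le1/r,$$
which completes the induction. The best error probability at the root is $(1-\mathbb E|\beta_i|)/2\ge(1-r^{-1/2})/2$.

*The Bayes risk.* We may assume $r>16$. Fix a set of at least $16n/r$ items and a set of at least $m/8$ workers. In the configuration model, the probability that no edge joins them is at most $(1-16/r)^{rm/8}\le e^{-2m}$. There are at most $2^{n+m}\le4^m$ such pairs of sets. So with probability $1-o(1)$, every set of at least $16n/r$ items is avoided by fewer than $m/8$ workers. Fix such an assignment.

Let $S(x)$ count the workers whose answers all agree with the labeling $x$, and estimate $X$ by a maximizer of $S$. Every perfect worker agrees with $X$, so $S(X)\ge3\gamma m/4$ with probability $1-o(1)$.

Condition on $X$, and let $x$ differ from it on at least $16n/r$ items. Then $S(x)$ is a sum of independent indicators with mean at most $2^{-r}m+\gamma m/8\le\gamma m/4$. Markov's inequality for $3^{S(x)}$ gives
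$$\mathbb P\big(S(x)\ge3\gamma m/4\mid X\big)\le(e^2/27)^{\gamma m/4}\le e^{-n}.$$
A union bound over the $2^n$ labelings shows that the maximizer makes fewer than $16n/r$ errors with probability $1-o(1)$. ∎

## References

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2, 1991.

L. Chayes, J. Machta and O. Redner. Graphical representations for Ising systems in external fields. *Journal of Statistical Physics*, 93, 1998.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 181, 2021.

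W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10, 2000.

C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016.

C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.

C. Gouriéroux, A. Monfort and E. Renault. Indirect inference. *Journal of Applied Econometrics*, 8, 1993.

D. Karger, S. Oh and D. Shah. Efficient crowdsourcing for multi-class labeling. *SIGMETRICS*, 2013.

D. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62, 2014.

H. Li and B. Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086, 2014.

Q. Liu, J. Peng and A. Ihler. Variational inference for crowdsourcing. *NIPS*, 2012.

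E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 26, 2016.

H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.

J. Ok, S. Oh, J. Shin and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. *IEEE Transactions on Information Theory*, 64, 2018.

C. Schmidt and L. Zdeborová. Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. *Journal of Physics A*, 53, 2020.

J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152, 1993.

N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, Cambridge University Press, 1999.

Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.
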